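# A Complete Criterion for Identifying Direct and Total Effects from Summary Causal Graphs in Continuous Models with Instantaneous Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A summary causal graph records which time series influence which others, without giving the lags. We characterize the causal effects that such a graph identifies in nonparametric models with hidden confounding and instantaneous cycles. We assume a finite horizon, continuous variables, and a unique solution with a positive density for every subsystem. The criterion covers all conditional interventional distributions, as well as controlled and natural direct effects. Whenever it fails, we construct two models with the same observed distribution and different effects. With a single time step, this proves that the identification algorithm of Forré and Mooij for cyclic graphs is complete for continuous variables. Without hidden confounding, the criterion for unconditional effects remains exact for smooth monotone equations with arbitrarily weak feedback. In that class, the criterion for controlled direct effects is also exact for stationary processes.

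## 1 Introduction

A direct effect measures the part of an influence that is not transmitted by other variables (Robins and Greenland 1992; Pearl 2001). In dynamic systems, direct effects serve to separate pathways and to locate the origin of failures (Assaad, Ez-zejjari, and Zan 2023). Experts can often say which series act on which, but seldom at which lags. Their knowledge is then a summary causal graph (SCG), which stands for many full-time causal graphs (FTCGs).

Ferreira and Assaad (2024a) gave a graphical condition for identifying direct effects from an SCG, assuming linearity, stationarity, no hidden confounding and an acyclic FTCG. They left nonlinear models and cyclic FTCGs open. Their necessity argument excludes a common adjustment set, but does not produce two models with the same distribution. Later, they gave sufficient conditions for nonparametric direct effects under hidden confounding. For the controlled effect without confounding, these conditions are necessary for identification by adjustment (Ferreira and Assaad 2024b). Other results concern interventions on whole series (Ferreira and Assaad 2025) or require faithfulness (Loranchet and Assaad 2025).

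For a known acyclic graph, nonparametric identification is fully understood (Tian and Pearl 2002; Huang and Valtorta 2006; Shpitser and Pearl 2006a,b). Forré and Mooij (2019) extended the identification algorithm to cyclic graphs and proved it sound. To our knowledge, its completeness has remained open. A recent characterization for cyclic graphs treats linear non-Gaussian models (Boushehrian, Salehkaleybar, and Kiyavash 2026).

The obstacle to completeness is positivity, which identification formulas need and which counterexamples must therefore respect (Kivva et al. 2022). A variable cannot simply be copied along a long cycle. Moreover, the binary counterexamples of the acyclic theory have no analogue on a directed triangle, as Example 3 shows.

Our main idea is that continuous variables can carry information around a loop through the Jacobian of the equations. Each vertex may look like pure noise when its parents are fixed, while the closed loop computes a parity of signs held by all its vertices. A loop can thus imitate a hidden confounder.

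We make three contributions, under the assumptions of Section 2. First, we characterize the identifiable conditional interventional distributions. Second, we characterize the identifiable controlled and natural direct effects. Third, without hidden confounding, we show that smoothness, monotonicity and weak feedback do not remove the obstruction. The sufficiency arguments follow the works cited above. What is new is necessity.

Section 2 fixes the setting, and Sections 3 to 5 present the three contributions in turn. Section 6 concludes, and an appendix proves two supporting lemmas.

## 2 Problem Setup

Calligraphic letters denote sets. We consider a finite set $\mathcal V$ of time series, observed at times $0,\dots,T$, and a maximal lag $\gamma_{max}\ge0$.

**Definition 1 (Summary Causal Graph).** An *SCG* $\mathcal G_s$ is a graph on $\mathcal V$ with directed edges and bidirected edges. The latter represent hidden confounding. Cycles, and self-loops of both kinds, are allowed.

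Once instantaneous cycles are permitted, all FTCGs compatible with an SCG are subgraphs of a single one.

**Definition 2 (Maximal FTCG).** The *maximal FTCG* $\mathcal G_f$ has vertex set $\mathcal V_f=\{Y_t: Y\in\mathcal V,\ 0\le t\le T\}$. For distinct vertices $X_s$ and $Y_t$, it contains

- $X_s\to Y_t$ if $X\to Y$ is in $\mathcal G_s$ and $0\le t-s\le\gamma_{max}$;
- $X_s\leftrightarrow Y_t$ if $X\leftrightarrow Y$ is in $\mathcal G_s$ and $|t-s|\le\gamma_{max}$.

We write $u,v$ for generic vertices and $Par(\cdot)$ for parents in $\mathcal G_f$. For $\mathcal A\subseteq\mathcal S$, $Anc(\mathcal A,\mathcal S)$ is the set of vertices with a directed path to $\mathcal A$ inside $\mathcal S$. It includes $\mathcal A$.

**Definition 3 (Dynamic SCM).** A *dynamic structural causal model* compatible with $\mathcal G_s$ consists of noises $\xi_v$ in standard Borel spaces and measurable equations
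$$x_v=f_v(x_{Par(v)},\xi_v),\qquad x_v\in[0,1),\quad v\in\mathcal V_f .$$

The choice of $[0,1)$ is a normalization. Every atomless standard Borel probability space is isomorphic to it by a measure-preserving Borel bijection (Kechris 1995, Theorem 17.41). An equation may ignore some of its arguments, and equations may vary with time. Remark 1 discusses both conventions.

**Assumption 1 (Hidden Confounding).** If no bidirected edge joins the disjoint sets $\mathcal A$ and $\mathcal B$, then $\xi_{\mathcal A}$ and $\xi_{\mathcal B}$ are independent.

**Assumption 2 (Unique Solvability).** For every $\mathcal S\subseteq\mathcal V_f$, every value of the other variables and every value of the noises, the equations of $\mathcal S$ have exactly one solution. This solution $g_{\mathcal S}$ is measurable.

This is the usual condition under which interventions in a cyclic model are well defined (Bongers et al. 2021).

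**Assumption 3 (Positivity).** For every $\mathcal S$ and every value of the other variables, $g_{\mathcal S}$ has a positive density $Q_{\mathcal S}$.

We take $Q_{\mathcal S}$ to be a measurable function of $x_{\mathcal S\cup Par(\mathcal S)}$, with $Q_\emptyset=1$. The observed density is $Q_{\mathcal V_f}$.

**Definition 4 (Identifiability from an SCG).** A quantity is *identifiable* from $\mathcal G_s$ if any two compatible models that satisfy Assumptions 1–3 and have the same observed distribution give it the same value, for almost all values of its arguments.

**Definition 5 (Direct Effects).** Let $X_{t-\gamma}$ be a parent of $Y_t$, and let $\mathcal P$ be the set of its other parents. The *controlled direct effect* is
$$E f_{Y_t}(a,p,\xi_{Y_t})-E f_{Y_t}(b,p,\xi_{Y_t}),$$
where $a,b$ are values of $X_{t-\gamma}$ and $p$ is a value of $\mathcal P$. Let $\mathcal P(b)$ be the value of $\mathcal P$ under $do(X_{t-\gamma}=b)$, and put $Y(a,b)=f_{Y_t}(a,\mathcal P(b),\xi_{Y_t})$. The *natural direct effect* is $E\,Y(a,b)-E\,Y(b,b)$.

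The following graphical notions apply to both $\mathcal G_f$ and $\mathcal G_s$. The *components* of a set $\mathcal S$ are the strongly connected components of the subgraph that it induces.

**Definition 6 (District).** The *districts* of $\mathcal S$ are obtained from its components by repeatedly merging those joined by a bidirected edge.

These are the consolidated districts of Forré and Mooij (2019). A district of $\mathcal S$ also forms a single district when considered on its own.

**Definition 7 (Hedge).** Let $\mathcal C$ form a single district. A *hedge over* $\mathcal C$ is a set $\mathcal D\supsetneq\mathcal C$ that forms a single district and satisfies $Anc(\mathcal C,\mathcal D)=\mathcal D$.

Hedges can be found in polynomial time. Let $\mathcal D_0$ be the whole vertex set, and put
$$\mathcal D_{j+1}=\text{the district of }Anc(\mathcal C,\mathcal D_j)\text{ that contains }\mathcal C. \tag{1}$$
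This sequence decreases, and each term contains every hedge over $\mathcal C$. Its limit is therefore $\mathcal C$ if there is no hedge, and is a hedge otherwise.

The last definition adapts the treatment of conditioning in Tian (2004).

**Definition 8 (Relevant District).** For disjoint $\mathcal X,\mathcal Y,\mathcal Z\subseteq\mathcal V_f$, let
$$\mathcal H=Anc(\mathcal Y\cup\mathcal Z,\ \mathcal V_f\setminus\mathcal X).$$
The *scope* of a district $\mathcal C$ of $\mathcal H$ is $(\mathcal C\cup Par(\mathcal C))\setminus(\mathcal X\cup\mathcal Z)$. The district is *relevant* if it starts a sequence of districts of $\mathcal H$ in which consecutive scopes intersect and the last scope meets $\mathcal Y$.

When $\mathcal Z=\emptyset$, every district of $\mathcal H$ is relevant, as one sees by following a directed path to $\mathcal Y$.

## 3 Complete Graphical Identifiability with Feedback

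We state the main result, prove it, and then illustrate it.

**Theorem 1.** *Consider the finite-horizon models of Definition 3 under Assumptions 1–3. Let $\mathcal X,\mathcal Y,\mathcal Z\subseteq\mathcal V_f$ be disjoint. Then $P(\mathcal Y\mid do(\mathcal X),\mathcal Z)$ is non-identifiable from $\mathcal G_s$ if and only if $\mathcal G_f$ contains a hedge over a relevant district.*

The proof needs two constructions. By the isomorphism recalled after Definition 3, a variable may be regarded as a finite list of *signs* in $\{\pm1\}$ and *angles* in $\mathbb T=\mathbb R/\mathbb Z$, with at least one angle. Densities are then relative to the uniform measure. A *layer* is a group of such coordinates, spread over the vertices, with its own equations and independent noises. Coordinates for which we give no equation are independent uniform noises.

For $z\in\mathbb T$, let $s(z)=1$ on $[0,\frac12)$ and $s(z)=-1$ elsewhere. Let $\Lambda(z)$ be the distance from $z$ to $0$, so that $\Lambda'=s$ almost everywhere. For $|h|<1$, the map
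$$\Psi_h(z)=z+h\Lambda(z)$$
is a piecewise linear bijection of $\mathbb T$ with slope $1+hs(z)$.

**Lemma 1.** *Let $\mathcal K$ be strongly connected, $o\in\mathcal K$ and $0<h<1$. Suppose that each $v\in\mathcal K$ is given a sign $\beta_v$. One can assign angles to the vertices of $\mathcal K$, including an angle $z_o$ at $o$, and equations with the following properties.*

1. *The equations at $v$ use only $\beta_v$, private noise and angles of parents of $v$ in $\mathcal K$.*
2. *For every $\mathcal S\subseteq\mathcal K$ and all values of the other angles, the equations of $\mathcal S$ have a unique solution.*
3. *This solution has density $1+h\,s(z_o)\prod_{v\in\mathcal K}\beta_v$ if $\mathcal S=\mathcal K$, and density $1$ otherwise.*

*Proof.* Put $\beta=\prod_v\beta_v$. If $\mathcal K=\{o\}$, take $z_o=\Psi_{h\beta}^{-1}(\varepsilon)$ with $\varepsilon$ uniform.

Otherwise, choose a closed walk $o=v_0\to v_1\to\dots\to v_{n-1}\to o$ that visits all of $\mathcal K$. Give $v_k$ an angle $w_k$, using a new angle for each visit, and let $z_o=w_0$. Put $b_k=\beta_{v_k}$ at the first visit to $v_k$, and $b_k=1$ at later visits. With independent uniform angles $\varepsilon_k$, set
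$$
\begin{aligned}
w_1&=\varepsilon_1-h\,b_1\Lambda(w_0),\\
w_k&=\varepsilon_k+b_kw_{k-1}\qquad(2\le k\le n-1),\\
w_0&=\varepsilon_0+b_0w_{n-1}.
\end{aligned}
$$
Substitution gives $\Psi_{h\beta}(w_0)=\varepsilon_0\pm\varepsilon_1\pm\dots\pm\varepsilon_{n-1}$, with signs determined by the $b_k$. This fixes $w_0$, and then all the other angles. Thus $w\mapsto\varepsilon$ is a piecewise affine bijection of $\mathbb T^n$. Its Jacobian determinant is one minus the product of the slopes around the loop, namely $1+h\beta s(w_0)$. This is the density of $w$.

If $\mathcal S\ne\mathcal K$, some $w_k$ is held fixed. The remaining equations are solved one after another, and each adds an independent uniform angle. Their solution is uniform. ∎

We now insert these loops into the parity construction of Shpitser and Pearl (2006a).

**Lemma 2.** *Let $\mathcal D$ form a single district, and let $\emptyset\ne\mathcal C\subseteq\mathcal D$ satisfy $Anc(\mathcal C,\mathcal D)=\mathcal D$. Suppose that each $v\in\mathcal C$ is given a sign $\theta_v$. There is a layer of angles, with a distinguished angle $z_v$ at each vertex, that is compatible with $\mathcal G_f$, satisfies Assumptions 1–3, and has*
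$$
Q_{\mathcal S}=\begin{cases}1+\frac12\prod_{v\in\mathcal C}\theta_v\,s(z_v)&\text{if }\mathcal D\subseteq\mathcal S,\\ 1&\text{otherwise.}\end{cases} \tag{2}
$$
*Only $v$ uses $\theta_v$. The second case of (2) holds even if different equations are given different values of a vertex outside $\mathcal S$.*

*Proof.* Let $\mathcal D$ have $m$ components. Choose bidirected edges that join them into a tree. Attach to each of these edges an independent fair sign, which is part of the noise of both endpoints.

Choose a vertex $o_{\mathcal K}$ in each component $\mathcal K$ as follows. If $\mathcal K$ meets $\mathcal C$, take $o_{\mathcal K}\in\mathcal K\cap\mathcal C$. Otherwise some directed edge leaves $\mathcal K$ inside $\mathcal D$, because $\mathcal K$ has a path to $\mathcal C$. Select one such edge and let $o_{\mathcal K}$ be its tail. At all other vertices, $z_v$ is pure noise.

For $v\in\mathcal D$, let $\beta_v$ be the product of

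- the signs of the tree edges at $v$;
- $s(z_{o_{\mathcal K}})$ for each selected edge $o_{\mathcal K}\to v$;
- $\theta_v$, if $v\in\mathcal C$;
- $s(z_v)$, if $v\in\mathcal C$ is not the chosen vertex of its component.

Each factor is available to $v$. Apply Lemma 1 to every component, with $h=2^{-1/m}$. The signs $\beta_v$ in a component do not depend on the angles of its loop. Any subsystem is therefore solved uniquely by treating first the pure noises and then the components in topological order.

Write $\chi_{\mathcal K}=s(z_{o_{\mathcal K}})\prod_{v\in\mathcal K}\beta_v$. Given the tree signs, the density on $\mathcal S$ is
$$\prod_{\mathcal K\subseteq\mathcal S}(1+h\chi_{\mathcal K}).$$
Expand this product and average over the tree signs. A term indexed by a nonempty proper subset of the $m$ components contains some tree sign exactly once, so it vanishes. The term containing all components occurs exactly when $\mathcal D\subseteq\mathcal S$. In that term, every tree sign and every sign sent along a selected edge occurs twice. What remains is $h^m\prod_{v\in\mathcal C}\theta_vs(z_v)$, which proves (2).

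Neither the cancellation nor the uniformity of a cut loop depends on the values read outside $\mathcal S$. This gives the last claim. ∎

*Proof of Theorem 1.* We begin with the backward implication. Let $\mathcal D$ be a hedge over a relevant district $\mathcal C_0$. Then $\mathcal D$ meets $\mathcal X$. Otherwise it would lie in $\mathcal H$, and hence in the district $\mathcal C_0$.

By relevance, there are districts $\mathcal C_0,\dots,\mathcal C_k$ of $\mathcal H$ and vertices $u_1,\dots,u_{k+1}\notin\mathcal X\cup\mathcal Z$ as follows. For $i\le k$, $u_i$ belongs to the scopes of $\mathcal C_{i-1}$ and $\mathcal C_i$. The vertex $u_{k+1}$ belongs to $\mathcal Y$ and to the scope of $\mathcal C_k$. We build models $M_1$ and $M_2$ in three stages.

- Every vertex $v$ has an independent fair sign $\tau_v$. Put $\Theta_0=\tau_{u_1}$, and $\Theta_i=\tau_{u_i}\tau_{u_{i+1}}$ for $1\le i\le k$.

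- For each $0\le i\le k$, add a layer from Lemma 2 with both sets equal to $\mathcal C_i$. The only exception is layer $0$ of $M_2$, which uses $\mathcal C_0\subset\mathcal D$. Every factor of $\Theta_i$ is available to a vertex of $\mathcal C_i$, so we can arrange that $\prod_v\theta_v=\Theta_i$. Let $\chi_i=\prod_{v\in\mathcal C_i}s(z^i_v)$, where $z_v^i$ is the distinguished angle in layer $i$.

- Let each vertex of $\mathcal H\setminus(\mathcal Y\cup\mathcal Z)$ *report to* the next vertex on a shortest directed path to $\mathcal Y\cup\mathcal Z$ inside $\mathcal H$. This defines a forest. For each $i$, give $v\in\mathcal H$ the sign
$$\rho^i_v=\eta^i_v\; s(z^i_v)^{\mathbf 1\{v\in\mathcal C_i\}}\prod_{u\text{ reports to }v}\rho^i_u ,$$
where the $\eta^i_v$ are independent signs of mean $\frac12$. Then
$$\prod_{v\in\mathcal Y\cup\mathcal Z}\rho^i_v=\chi_i\prod_{v\in\mathcal H}\eta^i_v. \tag{3}$$

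Pad the two models with unused angles so that they have the same coordinates. Any subsystem is solved stage by stage, and its density is a product of positive factors. Hence both models satisfy Assumptions 1–3.

By (2), the first two stages have observed density $\prod_{i=0}^k(1+\frac12\Theta_i\chi_i)$ in both models. The third stage has the same conditional law in both. The observed distributions are therefore equal.

Now intervene on $\mathcal X$, with any value. The product is unchanged in $M_1$, because the $\mathcal C_i$ avoid $\mathcal X$. In $M_2$ the factor $i=0$ disappears, because $\mathcal D$ meets $\mathcal X$. The difference of the two products is
$$\tfrac12\Theta_0\chi_0\prod_{i=1}^k\left(1+\tfrac12\Theta_i\chi_i\right).$$
It changes sign when all $\tau_v$ with $v\notin\mathcal X\cup\mathcal Z$ are reversed. The third stage does not use these signs, so $\mathcal Z$ has the same interventional law in both models.

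On the other hand, consider the function of $\mathcal Y\cup\mathcal Z$ given by
$$\Gamma=\tau_{u_{k+1}}\prod_{i=0}^k\ \prod_{v\in\mathcal Y\cup\mathcal Z}\rho^i_v .$$
Given $\tau$, the layers are independent. In $M_1$ we have $E[\chi_i\mid\tau]=\Theta_i/2$, and $\prod_i\Theta_i=\tau_{u_{k+1}}$. In $M_2$ we have $E[\chi_0\mid\tau]=0$. By (3),
$$E_{M_1}[\Gamma\mid do(\mathcal X)]=2^{-(k+1)(|\mathcal H|+1)},\qquad E_{M_2}[\Gamma\mid do(\mathcal X)]=0. \tag{4}$$
The joint laws of $(\mathcal Y,\mathcal Z)$ differ while the laws of $\mathcal Z$ agree. Hence the conditional laws differ on a set of positive measure.

We turn to the forward implication, which we prove by contraposition. Lemma 3 in the appendix shows that $Q_{\mathcal S}$ determines $Q_{\mathcal A}$ whenever $\mathcal A$ is a district of $\mathcal S$ or satisfies $Anc(\mathcal A,\mathcal S)=\mathcal A$. If there is no hedge over $\mathcal C$, the sequence (1) therefore computes $Q_{\mathcal C}$ from the observed density.

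By the same lemma, $\mathcal H$ has density $\prod_{\mathcal C}Q_{\mathcal C}$ under $do(\mathcal X)$, where the product runs over its districts. Let $\mathcal U$ be the union of the relevant scopes. It contains $\mathcal Y$ and is disjoint from all other scopes. The interventional density of $(\mathcal Y,\mathcal Z)$ thus factors as $IJ$, where
$$I=\int\prod_{\mathcal C\text{ relevant}}Q_{\mathcal C}\;dx_{\mathcal U\setminus\mathcal Y}$$
and $J$ depends only on $x_{\mathcal X\cup\mathcal Z}$. Both factors are positive, and hence finite almost everywhere. The required conditional density is $I/\int I\,dx_{\mathcal Y}$. It is identified when no relevant district has a hedge. ∎

**Remark 1.** Non-identifiability persists if every edge must be active. It suffices to add to both models the same independent linear Gaussian layer, with a small nonzero coefficient or noise correlation on each edge.

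It also persists for stationary systems on $\mathbb Z$. Start an independent copy of the model at every integer time. Let each variable list its values in the $T+1$ copies that cover it, ordered by starting time. The resulting equations are time-invariant, and the copy starting at time $0$ still separates the two effects.

In the following examples, $T=0$ and we omit the time index.

**Example 1.** Let the SCG be $X\to Y\to Z\to X$. With arithmetic modulo $1$ and uniform noises, take
$$Z=\varepsilon_Z-\tfrac12\Lambda(Y),\qquad X=\varepsilon_X+Z,\qquad Y=\varepsilon_Y+X .$$
The observed density is $1+\frac12s(y)$. A model with three independent variables and no active edge has the same density. Under $do(X=x)$, the variable $Y$ is uniform in the first model and keeps the density $1+\frac12s(y)$ in the second.

**Example 2.** Take $X\to Y$, the cycle $X\to W\to Z\to X$, and $Z\leftrightarrow Y$. The outcome lies on no cycle, and no bidirected path joins it to $X$. Nevertheless, the four vertices form a hedge over $\{Y\}$, so $P(Y\mid do(X))$ is non-identifiable. The loop transfers the confounding from $Z$ to $X$. Deleting $W\to Z$ removes the hedge.

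**Example 3.** Continuity cannot be dropped. Consider an unconfounded directed triangle with finite alphabets and positive kernels $q_i(x_i\mid x_{i-1})$, with indices modulo $3$. Unique solvability gives $P(x)=\prod_iq_i$.

Suppose that kernels $q_i'$ give the same law. Taking mixed differences in $\sum_i\log(q'_i/q_i)=0$ shows that $q_i'/q_i=r_i(x_i)/r_{i-1}(x_{i-1})$ for some positive functions $r_i$. Normalization gives $r_{i-1}=\sum_{x_i}q_ir_i$. Thus $\max r_{i-1}\le\max r_i$, with equality only if $r_i$ is constant. Going around the triangle forces equality throughout, so $q'=q$. The effect of Example 1 is therefore identifiable among such finite models.

With $T=0$, any finite mixed graph without self-loops is a maximal FTCG. For $\mathcal Z=\emptyset$, the sequence (1) is the recursion of the algorithm of Forré and Mooij (2019). This gives the following corollary.

**Corollary 1.** *For continuous variables under Assumptions 1–3, the identification algorithm of Forré and Mooij is complete on directed mixed graphs with cycles. Whenever it fails, the interventional distribution is non-identifiable.*

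## 4 Two Complete Criteria for Direct Effects

A contrast of means could be identifiable even when the underlying distributions are not, so direct effects need a further argument. The last condition below is the cyclic counterpart of the recanting district of Shpitser (2013), which extends the recanting witness of Avin, Shpitser, and Pearl (2005).

**Theorem 2.** *In the setting of Theorem 1, let $X_{t-\gamma}$ be a parent of $Y_t$ in $\mathcal G_f$.*

1. *The controlled direct effect is non-identifiable if and only if one of the following holds:*
   - *(a) $\mathcal G_s$ contains a hedge over $\{Y\}$;*
   - *(b) $\mathcal G_s$ contains both $Y\to Y$ and $Y\leftrightarrow Y$, and $\gamma_{max}\ge1$ and $t\ge1$.*
2. *The natural direct effect is non-identifiable if and only if one of the following holds:*
   - *(a) $Y$ lies on a directed cycle of $\mathcal G_s$ through another series;*
   - *(b) $\mathcal G_f$ contains a hedge over a district of $\mathcal H=Anc(\{Y_t\},\mathcal V_f\setminus\{X_{t-\gamma}\})$;*
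   - *(c) the district of $Y_t$ in $\mathcal H$ contains another child of $X_{t-\gamma}$.*

*Proof.* Write $u=X_{t-\gamma}$ and $y=Y_t$. Let $Y^*$ denote $f_y(a,p,\xi_y)$ in part 1 and $Y(a,b)$ in part 2.

*Reduction to a sign.* Suppose that two models have the same observed law. Suppose also that, for some function $\Gamma$ with values $\pm1$, the means $\mu_j=E_{M_j}\Gamma(Y^*)$ differ on a set of arguments of positive measure.

Give $u$ a new fair sign $\kappa$. Give $y$ a new sign $\lambda=\eta\kappa\,\Gamma(y')$, where $y'\in[0,1)$ is its old value and $\eta$ is a new noise sign of mean $\frac12$. Encode the new value of $y$ as $(\mathbf 1\{\lambda=1\}+y')/2$. The observed laws remain equal.

Reversing $\kappa$ in $a$ preserves the reference measure and leaves the baseline term of the contrast unchanged. It changes $E_{M_j}Y^*$ by $\pm\mu_j/4$, with the same sign in both models. The two contrasts therefore cannot agree almost everywhere. So, to prove non-identifiability, it su-ffices to find such a $\Gamma$.

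*Part 1.* Apply Theorem 1 with $\mathcal X=Par(y)$, $\mathcal Y=\{y\}$ and $\mathcal Z=\emptyset$. The only district is $\{y\}$. By (4) and the reduction, the effect is non-identifiable exactly when $\mathcal G_f$ has a hedge over $\{y\}$.

Under 1(a), the copy of the hedge at time $t$ is such a hedge. Under 1(b), so is $\{Y_{t-1},Y_t\}$.

Conversely, erase the time indices in a hedge over $\{y\}$. Directed paths, cycles and bidirected connections project to walks of the same kinds. If at least two series remain, we obtain 1(a). If only $Y$ remains, the hedge contains an earlier instant of $Y$. Ancestry then requires $Y\to Y$, and forming a single district requires $Y\leftrightarrow Y$. This gives 1(b).

*Part 2, backward implication.* First suppose that a cycle $y\to v_1\to\dots\to v_m\to y$ avoids $u$. Give $u$ a fair sign $\tau$, and let $\zeta$ be a fair noise sign at $y$. Give $y$ the sign $\rho_0=\zeta$ in $M_1$, and $\rho_0=\zeta\tau$ in $M_2$. Give $v_j$ the sign $\rho_j=\eta_j\rho_{j-1}$, and give $y$ a second sign $\Gamma=\eta_0\rho_0\rho_m$. The $\eta_j$ are independent with mean $\frac12$.

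Both models satisfy Assumptions 1–3 and have the same observed law. At $Y(a,b)$, the means of $\Gamma$ are $2^{-m-1}$ and $2^{-m-1}\tau(a)\tau(b)$. The reduction applies.

From now on, suppose that no cycle through $y$ avoids $u$. Then $y$ has no child in $\mathcal H$. Hence $Y(a,b)$ is the value of $y$ when its own equation reads $u=a$ and all other equations read $u=b$.

- If 2(a) holds, a cycle passes through both $y$ and $u$. Its union with the district of $y$ in $\mathcal H$ is a hedge, so 2(b) holds.
- If 2(b) holds, use the models from the proof of Theorem 1 with $\mathcal X=\{u\}$, $\mathcal Y=\{y\}$ and $\mathcal Z=\emptyset$. Only layer $0$ of $M_2$ can read $u$. By the last claim of Lemma 2, (4) remains valid at $Y(a,b)$.
- If 2(c) holds, let $\mathcal C$ be the district of $y$, and let $v\in\mathcal C$ be the other child of $u$. Apply Lemma 2 with both sets equal to $\mathcal C$. Take all $\theta$'s equal to $1$, except that $\theta_v=\theta_y=\tau$ in $M_2$, where $\tau$ is a fair sign at $u$. The observed laws agree because $\tau^2=1$. Report the parity to $y$ as in (3), and call the resulting sign $\Gamma$. At $Y(a,b)$, its means are $2^{-|\mathcal H|-1}$ and $2^{-|\mathcal H|-1}\tau(a)\tau(b)$.

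In each case the reduction applies.

*Part 2, forward implication.* Suppose that none of the conditions holds, and let $\mathcal C$ be the district of $y$ in $\mathcal H$. As above, $Y(a,b)$ is obtained by letting $y$ read $a$ and all other vertices read $b$. Since $y$ is the only child of $u$ in $\mathcal C$, we may let all of $\mathcal C$ read $a$. By Lemma 3, the resulting density on $\mathcal H$ is
$$Q_{\mathcal C}\big|_{x_u=a}\ \prod_{\mathcal C'\ne\mathcal C}Q_{\mathcal C'}\big|_{x_u=b}.$$
Every factor is identified, because there is no hedge. This identifies $E\,Y(a,b)$. Theorem 1 identifies $E\,Y(b,b)=E[Y_t\mid do(X_{t-\gamma}=b)]$. ∎

**Example 4.** Take $Z\rightleftarrows W$, $Z\to X\to Y$ and $Z\leftrightarrow Y$, with a directed self-loop on every series. In the SCG, the sequence (1) for $\{Y\}$ gives $\{Z,W,Y\}$ and then $\{Y\}$. Every controlled direct effect on $Y_t$ is therefore identifiable. The sufficient condition of Ferreira and Assaad (2024b) does not apply, since $Y$ is confounded with an ancestor.

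## 5 Smooth Models with Weak Feedback

The models above use modular arithmetic, which one might wish to exclude. Without hidden confounding, the obstruction already occurs in real-valued systems that are nearly linear.

**Definition 9 (Smooth Contractive Model).** Fix $0<L<1$. A model is *smooth and $L$-contractive* if

- its variables are real, and its noises are real and independent with positive densities;
- each $f_v$ is smooth and is an increasing diffeomorphism of $\mathbb R$ in its noise;
- $\sum_{u\in Par(v)}\sup|\partial f_v/\partial x_u|\le L$ and $E|f_v(0,\xi_v)|<\infty$ for every $v$.

The contraction principle gives Assumption 2. The solution of each subsystem is a diffeomorphic image of its noises, which gives Assumption 3.

Such a model is *stationary* if time ranges over $\mathbb Z$ and the equations and noise laws are time-invariant. Iterating the equations is then a contraction for the norm $\sup_vE|x_v|$. The observed process is its fixed point. It is stationary, and each variable is a function of the noises of its ancestors.

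**Theorem 3.** *Let $\mathcal G_s$ have no bidirected edge. Fix any $0<L<1$, and consider only smooth $L$-contractive models.*

1. *On a finite horizon, $P(\mathcal Y\mid do(\mathcal X))$ is non-identifiable if and only if a component of $\mathcal G_f$ meets both $\mathcal X$ and $\mathcal H=Anc(\mathcal Y,\mathcal V_f\setminus\mathcal X)$.*
2. *Among stationary models, the controlled direct effect of a parent $X_{t-\gamma}$ on $Y_t$ is non-identifiable if and only if $Y$ lies on a directed cycle of $\mathcal G_s$ through another series.*

*Proof.* For the backward implications, start from the linear model with the same small coefficient $\alpha>0$ on every edge of $\mathcal G_f$. Let $u\to v$ be an edge on a cycle. Lemma 4 in the appendix gives two smooth $L$-contractive models $M_u$ and $M_v$ with the same observed law. The model $M_i$ changes only the equation of $i$. We use the notation of that lemma.

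In part 1, follow a directed path inside the component from $\mathcal X$ to $\mathcal H$. Its last vertex $u$ in $\mathcal X$ is followed by a vertex $v\in\mathcal H$. Under $do(\mathcal X)$, the model $M_u$ coincides with the linear model.

In $M_v$, the value $x_u$ is now fixed. The equation of $v$ is then linear, with a noise whose distribution function is $\Phi_v+\delta W_v(\cdot,\omega x_u)$. This noise has mean
$$-\delta\int W_v(e,\omega x_u)\,de=-\frac{\delta}{\omega_v}\sin(\omega x_u).$$
All coefficients are positive, and $v$ has a path to $\mathcal Y$ that avoids $\mathcal X$. The mean of some variable in $\mathcal Y$ is therefore shifted by a positive multiple of this quantity.

In part 2, take $u=Y_t$, and let $v$ be its successor on the cycle at time $t$. Apply Lemma 4 in every time slice, treating the lagged terms as an intercept. The two processes have the same positive transition density. A Markov chain of finite order with such a density has at most one stationary law, so the observed laws agree.

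Let $\ell$ be $\alpha$ times the sum of the values of the parents of $Y_t$. In $M_v$, the interventional mean of $Y_t$ is $\ell$. In $M_u$, it is
$$\ell-\delta\int W_u(e,\omega e+\omega\ell)\,de=\ell-\delta\exp(-\omega^2/2)\left(\frac1{\omega_u}+\frac{\omega}{\omega_u^2}\right)\sin(\omega\ell).$$
The difference is nonconstant in each parent, so the controlled direct effects differ.

For the forward implication in part 1, districts are now components. A hedge over a district of $\mathcal H$ is strongly connected and meets both $\mathcal H$ and $\mathcal X$. If no component does so, Theorem 1 gives identifiability.

In part 2, if $Y$ lies on no such cycle, then $\xi_{Y_t}$ is independent of $Par(Y_t)$. The interventional mean then equals the regression on the parents, whose joint density is positive. ∎

**Example 5.** Take $X\to Y\rightleftarrows W$. For linear models with an acyclic FTCG, the direct effects of $X$ on $Y$ are identifiable (Ferreira and Assaad 2024a). By Theorem 3, none of these controlled effects is identifiable among smooth stationary models with instantaneous feedback, however small $L$ is.

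## 6 Conclusion

For continuous, positive and uniquely solvable models on a finite horizon, hedges in the maximal FTCG are exactly the obstructions to identifying interventional distributions from an SCG. The same construction settles controlled and natural direct effects, and proves completeness of the cyclic identification algorithm in this class.

Several questions lie outside these results. Necessity relies on instantaneous cycles, so it does not transfer to models with acyclic FTCGs. Finite alphabets require another criterion, by Example 3. Under hidden confounding, we have not treated sufficiency with an infinite past, or necessity for smooth scalar equations.

## A Technical Appendix

The first lemma is the factorization of Tian and Pearl (2002), in the cyclic form of Forré and Mooij (2019). We prove it under our assumptions. Identities between densities hold almost everywhere.

**Lemma 3.** *Let $\mathcal S\subseteq\mathcal V_f$.*

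1. *If $Anc(\mathcal A,\mathcal S)=\mathcal A$, then $Q_{\mathcal A}=\int Q_{\mathcal S}\,dx_{\mathcal S\setminus\mathcal A}$.*
2. *$Q_{\mathcal S}=\prod_{\mathcal C}Q_{\mathcal C}$, over the districts of $\mathcal S$. The product formula also holds when different districts are given different values of the variables outside $\mathcal S$.*
3. *Let $\mathcal K_1,\dots,\mathcal K_n$ be the components of $\mathcal S$ in topological order, and put $\mathcal A_i=\mathcal K_1\cup\dots\cup\mathcal K_i$. For each district $\mathcal C$,*
$$Q_{\mathcal C}=\prod_{i:\,\mathcal K_i\subseteq\mathcal C}Q_{\mathcal A_i}/Q_{\mathcal A_{i-1}} .$$

*Proof.* In part 1, the equations of $\mathcal A$ do not involve $\mathcal S\setminus\mathcal A$. By uniqueness, $g_{\mathcal A}$ is the corresponding part of $g_{\mathcal S}$.

For the other parts, fix the values that each district reads outside $\mathcal S$. The solution $g_{\mathcal C\cap\mathcal A_i}$ depends only on $x_{\mathcal A_i\setminus\mathcal C}$ and $\xi_{\mathcal C}$. By Assumption 3 and disintegration, its joint law with $\xi_{\mathcal C}$ can be written
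$$dx_{\mathcal C\cap\mathcal A_i}\;N_{\mathcal C,i}(x_{\mathcal A_i},d\xi_{\mathcal C}),$$
where $N_{\mathcal C,i}$ is a measurable kernel of total mass $Q_{\mathcal C\cap\mathcal A_i}$. We take $N_{\mathcal C,i+1}=N_{\mathcal C,i}$ when $\mathcal K_{i+1}\not\subseteq\mathcal C$. We claim that the joint law of the solution on $\mathcal A_i$ and $\xi_{\mathcal S}$ is
$$dx_{\mathcal A_i}\prod_{\mathcal C}N_{\mathcal C,i}(x_{\mathcal A_i},d\xi_{\mathcal C}). \tag{5}$$

For $i=0$, this is the mutual independence of the $\xi_{\mathcal C}$, which follows from Assumption 1. Assume (5), and let $\mathcal K_{i+1}\subseteq\mathcal C$. The next coordinates are $g_{\mathcal K_{i+1}}(x_{\mathcal A_i},\xi_{\mathcal K_{i+1}})$, both in the system $\mathcal S$ and in the system $\mathcal C$. For each fixed $x_{\mathcal A_i\setminus\mathcal C}$, appending them therefore turns $dx_{\mathcal C\cap\mathcal A_i}N_{\mathcal C,i}$ into $dx_{\mathcal C\cap\mathcal A_{i+1}}N_{\mathcal C,i+1}$. The other factors involve neither the new coordinates nor $\xi_{\mathcal C}$. Multiplying by them and integrating over $x_{\mathcal A_i\setminus\mathcal C}$ proves (5) for $i+1$.

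Integrating out the noises gives $Q_{\mathcal A_i}=\prod_{\mathcal C}Q_{\mathcal C\cap\mathcal A_i}$. The case $i=n$ is part 2. Dividing consecutive identities and telescoping gives part 3. ∎

The second lemma shows that the same periodic distortion of a linear model can be produced by either end of an edge on a cycle. It uses noises whose characteristic functions have a zero, a classical source of non-uniqueness in deconvolution.

**Lemma 4.** *Consider a finite system $x=Ax+m+\xi$, where $m$ is linear in variables outside the system. Suppose that $A$ has zero diagonal, that all coefficients are nonnegative, and that they sum to less than $L<1$ in each equation. Let $u\to v$ lie on a cycle of positive entries of $A$. There are centered noise laws and two smooth $L$-contractive models $M_u$ and $M_v$ with the same law of $x$ for every $m$. The model $M_i$ differs from the linear system only in equation $i$, which is replaced by (7) below.*

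*Proof.* Let $B=(I-A)^{-1}=\sum_{k\ge0}A^k$. Both $B_{uu}$ and $B_{uv}$ are positive. Choose $\omega>0$ such that $\omega_i=\omega B_{ui}>1$ for $i\in\{u,v\}$.

Let $n$ be the standard normal density. For $i\in\{u,v\}$, give $\xi_i$ the positive symmetric density
$$\varphi_i(e)=n(e)+\frac{n''(e)}{\omega_i^2}=n(e)\,\frac{\omega_i^2-1+e^2}{\omega_i^2}.$$
For the other indices, take $\varphi_j=n$. Let $\Phi_j$ be the distribution function of $\varphi_j$, and define
$$W_i(e,\theta)=\frac{n(e)\sin\theta}{\omega_i}+\frac{n'(e)\cos\theta}{\omega_i^2}.$$
Differentiation gives
$$(\partial_e+\omega_i\partial_\theta)W_i=\varphi_i(e)\cos\theta. \tag{6}$$
The ratios $\partial_eW_i/\varphi_i$ and $\partial_\theta W_i/\varphi_i$ are bounded, because each numerator is at most a constant times $(1+e^2)n(e)$ in absolute value.

Write $e=(I-A)x-m$ for the vector of residuals. In $M_i$, replace the equation $e_i=\xi_i$ by
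$$\Phi_i(e_i)+\delta\,W_i(e_i,\omega x_u)=\Phi_i(\xi_i), \tag{7}$$
where $\delta>0$. The left side involves only $x_i$ and its parents, since $u$ is either $i$ or a parent of $i$.

The derivative of the left side in $x_i$ is $\varphi_i(e_i)(1+O(\delta))$. Its derivative in a parent with linear coefficient $\alpha$ is $\varphi_i(e_i)(-\alpha+O(\delta))$. Both estimates are uniform. The left side tends to $0$ and $1$ as $x_i$ tends to $-\infty$ and $+\infty$.

For small $\delta$, equation (7) therefore defines a smooth function $f_i$ that is an increasing diffeomorphism in $\xi_i$. Its slopes are uniformly within $O(\delta)$ of the linear coefficients. With the parents fixed, its density is at most $2\varphi_i(e_i)$, so its mean is finite. Thus $M_i$ is smooth and $L$-contractive.

It remains to compute the law. Let $U_i$ be the left side of (7), and let $U_j=\Phi_j(e_j)$ for $j\ne i$. These variables are independent and uniform, and $x\mapsto U$ is a bijection onto the open unit cube. Since $x=B(e+m)$, we have $\partial(\omega x_u)/\partial e_i=\omega_i$. By (6),
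$$\frac{\partial U_i}{\partial e_i}=\varphi_i(e_i)\bigl(1+\delta\cos(\omega x_u)\bigr).$$
Every other row of $\partial U/\partial e$ has only its diagonal entry. The density of $x$ is therefore
$$\bigl(1+\delta\cos(\omega x_u)\bigr)\,|\det(I-A)|\prod_j\varphi_j(e_j),$$
which is the same for $i=u$ and $i=v$. ∎
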